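# Disentangled Information Bottleneck under Label Noise: A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) of Pan et al. is an objective for compressing a source maximally without losing information about a target. Its consistency theorem requires the target to be a deterministic function of the source. In this paper, we prove that the same objective remains exactly consistent under class-conditional label noise whenever every label has precision and recall above $1-\eta^*$, where $\eta^*\approx0.110$ has binary entropy $1/2$. The number of classes, their prior and the pattern of confusions are arbitrary. The threshold is sharp, and our error bound has the optimal order. For clean labels, it improves the known constant from $15$ to the optimal $2$. We also show that down-weighting one term gives consistency on every finite source, and we bound the effect of instance-dependent noise. The main tool is a sharp reverse data processing inequality that does not depend on the alphabet size.

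## 1 Introduction

A useful representation keeps what is needed for prediction and nothing else. The *Information Bottleneck* (IB) method (Tishby, Pereira, and Bialek 1999) expresses this with mutual information. It encodes a source $X$ into a variable $T$ that predicts a target $Y$, usually by minimizing the *IB Lagrangian*
$$\mathcal L_{\rm IB}=-I(T;Y)+\beta I(X;T).\tag{1}$$
Pan et al. (2021) asked for an objective that needs no search over $\beta$ and reaches *maximum compression*, the least $I(X;T)$ compatible with no loss in $I(T;Y)$. They added a second representation $S$ and proposed
$$\mathcal L_{\rm DisenIB}=-I(T;Y)-I(X;S,Y)+I(S;T).\tag{2}$$
Their main theorem says that (2) is *consistent* on maximum compression. Specifically, their proof shows that if $Y$ is a function of $X$, then encoders within $\delta$ of the optimum satisfy
$$|I(X;T)-H(Y)|+|I(T;Y)-H(Y)|\le15\delta.\tag{3}$$

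This guarantee has two limitations. 1) It excludes noisy labels. Pan et al. remark that their method also applies when $I(X;Y)<H(Y)$, but their proof does not cover that case. 2) It does not separate DisenIB from the IB Lagrangian, which also reaches maximum compression on deterministic labels. We address both. Our contributions are as follows:

- We prove that the unmodified objective (2) is exactly consistent below the noise level $\eta^*\approx0.110$, with an error bound independent of all alphabet sizes. This includes sources on which (1) fails for every $\beta>0$.
- We prove that a weighted form of (2) is consistent on every finite source, with an explicit weight. We also prove that (2) approximately recovers the clean class under instance-dependent noise.
- We show that the threshold, the constant for clean labels, the order of the error bound and the order of the weight are all optimal.

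Section 2 states the guarantees, Section 3 compares them with earlier work, and Section 4 gives the matching examples. All proofs are in the supplementary material.

## 2 Methodology

In this section, we first recall why the IB Lagrangian fails under noise. We then extend the definition of consistency and state our results.

Throughout, $X$ and $Y$ take finitely many values, each with positive probability. The joint law is $p(x,y)q(s|x)q(t|x)$, where $S$ and $T$ may be discrete or continuous. We write $\mathcal L^*$ for the infimum of $\mathcal L$ over all encoders. Information is in bits, $\log=\log_2$, and $h$ is the binary entropy function.

Let $M$ be the *minimal sufficient statistic*, that is, the class of $X$ when inputs with the same $p(Y|x)$ are identified. Its law is $\pi$, and the rows $W_m=p(Y|M=m)$ are distinct. We call the source *positive* if $M$ is not constant and $W_m(y)>0$ for all $m,y$.

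### 2.1 The IB Lagrangian Trade-off

We have $\mathcal L_{\rm IB}=-(1-\beta)I(T;Y)+\beta I(X;T|Y)$. For deterministic labels, $T=Y$ is therefore optimal for all $\beta\in(0,1)$ (Kolchinsky, Tracey, and Van Kuyk 2019). Noise changes this. The following fact is folklore, and we include a proof for completeness.

**Theorem 1.** *For a positive source and every $\beta>0$, we have $\mathcal L^*_{\rm IB}<-I(X;Y)+\beta H(M)$.*

The right side is the value of $T=M$. Hence near-minimizers of (1) stay away from the point $I(X;T)=H(M)$, $I(T;Y)=I(X;Y)$, however weak the noise is.

### 2.2 Consistency Property

Any $T$ with $I(T;Y)=I(X;Y)$ has $I(X;T)\ge H(M)$, and $T=M$ attains equality (Shamir, Sabato, and Tishby 2010; see also Lemma 4). So the point above is maximum compression for a general source. We measure the distance to it by
$$\mathcal E=|I(X;T)-H(M)|+|I(T;Y)-I(X;Y)|.$$

**Definition 1 (Consistency).** *An objective $\mathcal L$ is consistent on maximum compression if for every $\epsilon>0$ there is $\delta>0$ such that $\mathcal L-\mathcal L^*<\delta$ implies $\mathcal E<\epsilon$.*

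For deterministic labels we have $M=Y$, and this is the definition of Pan et al.

**Definition 2 (Noise level).** *A pair $(C,Z)$ with values in a common finite set is $\eta$-accurate if*
$$P(C=Z=m)\ge(1-\eta)\max\{P(C=m),P(Z=m)\}\quad\text{for all }m.$$
*A source has noise level at most $\eta$ if $(M,g(Y))$ is $\eta$-accurate for some function $g$.*

In words, each label has recall and precision at least $1-\eta$. The main example is a clean class $C$, determined by $X$, from which $Y$ is drawn through a confusion matrix. If $(C,Y)$ is $\eta$-accurate with $\eta<1/2$, then $M=C$ and we can take $g$ to be the identity.

### 2.3 Disentangled IB

Let $\eta^*=0.1100\ldots$ be the solution of $h(\eta)=1/2$ in $(0,1/2)$. Our main result is the following (see supplementary for proof).

**Theorem 2.** *If the source has noise level at most $\eta<\eta^*$, then $\mathcal L_{\rm DisenIB}$ is consistent on maximum compression. More precisely, $\mathcal L^*_{\rm DisenIB}=-2I(X;Y)-H(X|M)$, and all encoders satisfy*
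$$\mathcal E\le2\bar\delta+2h(\min\{\eta,\bar\delta\}),\qquad\text{where }\ \bar\delta=\frac{\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB}}{1-2h(\eta)}.\tag{4}$$
*Moreover, let $\hat M=\arg\max_mP(g(Y)=m|T)$. Then each of $I(S;M)$, $H(X|S,M)$ and $P(\hat M\ne M)$ is at most $\bar\delta$.*

At $\eta=0$, the bound (4) is (3) with $2$ in place of $15$. For fixed $\eta>0$ it still tends to zero with $\bar\delta$, so the noise leaves no bias. The objective sees only noisy labels, yet every minimizer stores exactly the clean class in $T$ and an independent complement in $S$.

The proof has two parts. The chain rule shows that the prediction loss and $I(S;T)$ together bound $I(S;Y)$. This settles the problem if $I(S;Y)$ is always more than half of $I(S;M)$, by a fixed margin. We obtain that margin from a reverse data processing inequality (Lemma 1): for every $\eta$-accurate pair $(M,Z)$ with $\eta<1/2$ and every Markov chain $S\leftrightarrow M\leftrightarrow Z$,
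$$I(S;Z)\ge(1-h(\eta))\,I(S;M).\tag{5}$$

### 2.4 General Sources

To handle stronger noise, we give the reconstruction term a weight $\alpha\in(0,1]$:
$$\mathcal L_\alpha=-I(T;Y)-\alpha I(X;S,Y)+I(S;T).$$
Thus $\mathcal L_1=\mathcal L_{\rm DisenIB}$. If $M$ is constant, the noise level is zero. Otherwise, let $\pi_{\min}=\min_m\pi_m$ and define
$$\Delta=\min_{m\ne m'}\Big(-\log\sum_y\sqrt{W_m(y)W_{m'}(y)}\Big),\qquad n=\max\Big\{1,\Big\lceil\frac{\log(10/\pi_{\min})}{\Delta}\Big\rceil\Big\}.$$
Since the rows are distinct, $\Delta\in(0,\infty]$.

**Theorem 3.** *$\mathcal L_\alpha$ is consistent on maximum compression in each of the following cases:*

*(a) the noise level is at most $\eta<1/2$, and $h(\eta)<1/(1+\alpha)$;*

*(b) the source is arbitrary, with $M$ not constant, and $\alpha\le1/(2n)$.*

So on every finite source, all sufficiently small weights give maximum compression exactly. By Theorem 1, the multiplier $\beta$ has no such range on a positive source.

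When the noise varies within a class, $M$ also records the noise rates, and one may prefer to recover the clean class. The unweighted objective does so, up to an error that depends only on this variation.

**Theorem 4.** *Let $C$ be a function of $X$ such that $(C,Y)$ is $\eta$-accurate, with $\eta<\eta^*$. Put $\gamma=I(X;Y|C)$, $\sigma=1-2h(\eta)$, $\Lambda=2+\ln(1/\min_yp(y))$ and*
$$\xi=\frac{2(\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB})}{\sigma}+\frac{8\Lambda\gamma}{\sigma^2}.$$
*Then, with $\hat C=\arg\max_yP(Y=y|T)$, all encoders satisfy*
$$I(T;Y)\ge I(X;Y)-\xi,\qquad I(X;T)\le H(C)+\xi,\qquad P(\hat C\ne C)\le6\xi.$$

## 3 Relation to Prior Work

In this section, we compare our results with work on IB objectives, on disentangling, and on data processing inequalities.

### 3.1 Variants of IB Lagrangian

The squared and convex Lagrangians (Kolchinsky, Tracey, and Van Kuyk 2019; Rodríguez Gálvez, Thobaben, and Skoglund 2020) explore the IB curve by varying a multiplier. The deterministic IB (Strouse and Schwab 2017) selects among finitely many partitions of $X$, so it recovers $M$ for a small enough multiplier that depends on the source. Theorem 2 concerns stochastic encoders and has no multiplier.

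Fischer (2020) proposed the target $I(X;T)=I(T;Y)=I(X;Y)$. Wang et al. (2025, Proposition 1) proved that his objective reaches this target whenever it is attainable. Attainability means $H(M)=I(X;Y)$, or $H(M|Y)=0$, which is exactly our case $\eta=0$.

Armstrong (2026) and Tavakoli and Bose (2026) show that replacing $X$ by a sufficient statistic preserves the IB problem. The latter also bound the loss in terms of the sufficiency deficit, which is our $\gamma$. There the statistic is given, whereas here the objective must find it.

### 3.2 Supervised Disentangling

The closest result is Theorem 2 of Pan et al. (2021), to whom the objective and the notion of consistency are due. Wang et al. (2025) analyze a two-step relative of DisenIB. When Fischer's target is unattainable, their guarantee describes a trade-off along the IB curve. Huang et al. (2026) propose a different disentangling objective for noisy labels and bound its terms. We know of no earlier proof that DisenIB is consistent when $H(M|Y)>0$.

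### 3.3 Reverse Data Processing

The infimum of $I(S;Z)/I(S;M)$ is the optimal privacy-utility coefficient of Calmon et al. (2017). They relate its vanishing to perfect privacy (see also Rassouli and Gündüz 2017), and we use the perfect privacy construction in Theorem 5(e). Belzig et al. (2024) study related coefficients for quantum channels. For a fair bit and a binary symmetric channel, (5) follows from Mrs. Gerber's Lemma (Wyner and Ziv 1973). Lemma 1 shows that this pair is the worst case over all alphabets, priors and $\eta$-accurate channels. To our knowledge, this is new.

## 4 Examples

We now show that Theorems 2 and 3 are sharp. The *collapsed* encoders are $S=X$ and $T$ constant.

**Theorem 5.** *Let $\alpha\in(0,1]$, and write $\delta=\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB}$.*

*(a) (Threshold.) Let $M$ be a fair bit, and let $Y$ be $M$ flipped with probability $\eta<1/2$. If $h(\eta)\ge1/(1+\alpha)$, the collapsed encoders minimize $\mathcal L_\alpha$, so it is not consistent. If the inequality is strict, every minimizer has $I(X;T)=0$.*

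*(b) (Constant.) For every deterministic, nonconstant label, there are encoders with arbitrarily small $\delta>0$ and $\mathcal E=2\delta$.*

*(c) (Rate.) For every positive source with noise level below $\eta^*$, there are encoders with $\delta\to0^+$ and $\mathcal E=\Omega(\delta\log(1/\delta))$.*

*(d) (Weight.) For all $\pi_{\min}\in(0,1/2]$ and $\Delta\in(0,\infty)$, there is a binary source with these parameters on which $\mathcal L_\alpha$ is inconsistent whenever $\alpha>8\Delta/\log(1/\pi_{\min})$.*

*(e) (Dependent rows.) $\mathcal L_{\rm DisenIB}$ is inconsistent on every positive source whose rows $W_m$ are linearly dependent.*

Part (a) describes a jump on the IB plane. As $\eta$ crosses the threshold, the minimizers move from $(I(X;T),I(T;Y))=(1,1-h(\eta))$ directly to $(0,0)$. Some values of the threshold are:

| Weight $\alpha$ | $1$ | $1/2$ | $1/4$ | $1/9$ |
|---|---|---|---|---|
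| Noise threshold | $0.110$ | $0.174$ | $0.243$ | $0.316$ |

Part (e) covers every positive source with more distinct rows than labels, however weak the noise. So $\mathcal L_{\rm DisenIB}$ cannot be exactly consistent under general instance-dependent noise. Both halves of Definition 2 are also needed, as shown after the proof of Theorem 5.

## 5 Conclusion

We have extended the consistency theorem for DisenIB from deterministic to noisy labels, and determined the exact noise level up to which it holds for all sources. A weighted objective is consistent on every finite source. As in the original theorem, these guarantees concern near-minimizers of the population objective and do not address the training algorithm. The threshold is a worst case, and particular confusion matrices may tolerate more noise.

# Supplementary Material

Sections A.1–A.5 prove Theorems 1–5. The lemmas they use are proved independently in Section A.6.

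## A. Proofs

For a function $C$ of $X$, we write
$$D=I(X;Y)-I(T;Y)=I(X;Y|T),\qquad J=D+I(S;T),$$
$$R_C=J+H(X|S,C),\qquad\ell_\alpha(C)=-(1+\alpha)I(X;Y)-\alpha H(X|C).$$
We abbreviate $\ell_\alpha=\ell_\alpha(M)$ and $c=1-h(\eta)$. Since $M$ is sufficient, $(X,S,T)\leftrightarrow M\leftrightarrow Y$ is a Markov chain and $D=I(M;Y|T)$. We often use $h(u)\ge2u$ for $u\in[0,1/2]$.

Lemma 2(i) gives
$$\mathcal L_\alpha-\ell_\alpha=J+\alpha\big[H(X|S,M)+I(S;Y)-I(S;M)\big].\tag{6}$$
Lemma 2(iii) and $I(X;T)\ge H(M)-H(M|T)$ give
$$\mathcal E\le\max\{R_M,\ D+H(M|T)\}.\tag{7}$$
Let $U$ be the complement of $M$ from Lemma 2(iv). The encoders $S=U$, $T=M$ make (6) zero, so $\mathcal L_\alpha^*\le\ell_\alpha$.

### A.1 Proof of Theorem 1

Take $T_\tau$ from Lemma 5. It depends on $X$ only through $M$, so $I(X;T_\tau)=H(M)-H(M|T_\tau)$. Hence
$$\mathcal L_{\rm IB}+I(X;Y)-\beta H(M)=D-\beta H(M|T_\tau)=O(\tau)-\beta\,\Theta(\tau\log(1/\tau)).$$
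This is negative for small $\tau$. ∎

### A.2 Proof of Theorem 2

Let $Z=g(Y)$. By Lemma 1, data processing and Lemma 2(ii),
$$c\,I(S;M)\le I(S;Z)\le I(S;Y)\le J.\tag{8}$$
Thus $I(S;M)-I(S;Y)\le(1/c-1)I(S;Y)\le h(\eta)J/c$. Substituting into (6), we get for every $\eta<1/2$
$$\mathcal L_\alpha-\ell_\alpha\ge\frac{1-(1+\alpha)h(\eta)}{c}\,J+\alpha H(X|S,M).\tag{9}$$

Now let $\alpha=1$ and $\eta<\eta^*$. The coefficient of $J$ lies in $(0,1]$. Hence $\mathcal L_1^*=\ell_1$ and $R_M\le c\bar\delta$. This gives $H(X|S,M)\le\bar\delta$, and with (8) it gives $I(S;M)\le\bar\delta$.

We also have $I(M;Z|T)\le D\le c\bar\delta$. Lemma 3 then gives $P(\hat M\ne M)\le\bar\delta$ and
$$H(M|T)\le\frac{c\bar\delta+\frac32h(\min\{\eta,\bar\delta\})}{1-\eta}\le\bar\delta+2h(\min\{\eta,\bar\delta\}),$$
where we used $c\le1-\eta$ and $\eta\le1/4$. Inserting these bounds into (7) proves (4). ∎

### A.3 Proof of Theorem 3

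In both cases there is $\kappa>0$ such that
$$\mathcal L_\alpha-\ell_\alpha\ge\kappa J+\alpha H(X|S,M).$$
In case (a), this is (9). In case (b), it follows from (6) and Lemma 4(i) with $\kappa=1-\alpha n/(1-h(0.1))$. This is positive because $\alpha n\le1/2$ and $h(0.1)<0.47$.

Hence $\mathcal L_\alpha^*=\ell_\alpha$, and $R_M\to0$ along every minimizing sequence. Then $D\to0$, so $H(M|T)\to0$ by Lemma 4(ii), or trivially if $M$ is constant. By (7), $\mathcal E\to0$. ∎

### A.4 Proof of Theorem 4

Write $\delta=\mathcal L_1-\mathcal L_1^*$ and $R=R_C$. If $T=C$ and $S$ is the complement of $C$, then $J=\gamma$ and $I(S;Y)\le\gamma$. So $\mathcal L_1^*\le\ell_1(C)+2\gamma$ by Lemma 2(i). The same identity then shows that arbitrary encoders satisfy
$$R\le\delta+2\gamma+I(S;C)-I(S;Y).\tag{10}$$

Draw $Y'$ from $p(Y|C)$, independently of everything else given $C$. Then $(C,Y')$ has the law of $(C,Y)$, and $S\leftrightarrow C\leftrightarrow Y'$. By data processing,
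$$D_{\rm KL}[P_{SY}\|P_{SY'}]\le D_{\rm KL}[P_{XY}\|P_{XY'}]=\gamma.$$
Lemmas 1 and 6 now give
$$c\,I(S;C)\le I(S;Y')\le\big(\sqrt{I(S;Y)}+\sqrt{\Lambda\gamma}\big)^2.$$
Multiply (10) by $c$, and use $I(S;Y)\le R$ and $2c\le\Lambda$. This yields
$$cR\le\delta+h(\eta)R+2\sqrt{\Lambda\gamma R}+2\Lambda\gamma.$$
We have $c-h(\eta)=\sigma\in(0,1]$ and $2\sqrt{\Lambda\gamma R}\le\sigma R/2+2\Lambda\gamma/\sigma$. Therefore $R\le\xi$. The first two claims follow from $D\le R$ and Lemma 2(iii).

On the event $\hat C\ne C$, the label $C$ has probability at most $1/2$ under $P_{Y|T}$ and at least $1-\eta$ under $P_{Y|C}$. These two laws are then at total variation distance at least $0.38$. By the triangle and Pinsker inequalities,
$$0.38^2\,P(\hat C\ne C)\le2\,\mathbb E\,{\rm TV}(P_{Y|X},P_{Y|C})^2+2\,\mathbb E\,{\rm TV}(P_{Y|X},P_{Y|T})^2\le(\gamma+D)\ln2.$$
Since $\gamma\le\xi/16$, we get $P(\hat C\ne C)\le5(\gamma+D)\le6\xi$. ∎

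### A.5 Proof of Theorem 5

By (6), the collapsed encoders have
$$\mathcal L_\alpha-\ell_\alpha=(1+\alpha)I(X;Y)-\alpha H(M).\tag{11}$$

**(a)** Put $\kappa=(1+\alpha)c-\alpha=1-(1+\alpha)h(\eta)\le0$. By (6), Lemma 1 and Lemma 2(ii),
$$\mathcal L_\alpha-\ell_\alpha\ge[J-I(S;Y)]+\alpha H(X|S,M)+\kappa I(S;M)\ge\kappa.$$
By (11), the collapsed encoders attain $\kappa$. They have $\mathcal E=1+c$, so consistency fails.

If $\kappa<0$, a minimizer must have $I(S;M)=1$, $H(X|S,M)=0$ and $J=I(S;Y)$. The first two conditions say that $S$ determines $X$. The third then reads $I(X;T)=I(T;Y)$. But $Y$ can be generated by erasing $M$ with probability $2\eta$ and replacing each erasure by a fair bit. Hence $I(T;Y)\le(1-2\eta)I(X;T)$. As $\eta>0$, we get $I(X;T)=0$.

**(b)** Let $S=U$, and let $T$ be $Y$ erased with probability $\tau$. Then $I(X;T)=I(T;Y)=(1-\tau)H(Y)$. By (6) and Theorem 2, $\delta=\tau H(Y)$, so $\mathcal E=2\delta$.

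**(c)** Let $S=U$ and $T=T_\tau$. By (6) and Theorem 2, $\delta=D$. Lemma 5 gives $\delta=O(\tau)$ and $\mathcal E\ge H(M|T_\tau)=\Omega(\tau\log(1/\tau))$. Also $\delta>0$ by Lemma 4(ii). The claim follows because $u\log(1/u)$ is increasing near zero.

**(d)** Let $X=M$ be a bit with $P(M=1)=\pi_{\min}$. Obtain $Y$ by flipping it with probability $(1-\rho)/2$, where $\rho\in(0,1)$ solves $\Delta=-\frac12\log(1-\rho^2)$. Then
$$I(X;Y)\le\sum_m\pi_mD_{\rm KL}[W_m\|W_0]=\pi_{\min}\,\rho\log\frac{1+\rho}{1-\rho}\le4\pi_{\min}\Delta.$$
The last step is $\sum_{k\ge1}\rho^{2k}/(2k-1)\le\sum_{k\ge1}\rho^{2k}/k$. So (11) is at most $\pi_{\min}[8\Delta-\alpha\log(1/\pi_{\min})]<0$, and Lemma 4(iii) applies.

**(e)** Choose $v\ne0$ with $\sum_mv_mW_m=0$. Then $\sum_mv_m=0$. Choose $a,b>0$ so that $\mu_0=\pi+av$ and $\mu_1=\pi-bv$ are distributions and $\mu_0$ has a zero entry. Since $\pi$ is a mixture of $\mu_0$ and $\mu_1$ with positive weights, there is a bit $S_0$, drawn from $M$, with these posteriors. By the choice of $v$, it is independent of $Y$.

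Take $S=(S_0,U)$ and $T=T_\tau$, drawing the three variables independently given $X$. Then $U$ is independent of $(M,S_0,T_\tau,Y)$. Since $T_\tau$ has law $\pi$, equation (6) becomes
$$\mathcal L_1-\ell_1=D+I(S_0;T_\tau)-I(S_0;M)=D-\mathbb E\big[H((1-\tau)\mu_{S_0}+\tau\pi)-H(\mu_{S_0})\big].$$
By Lemma 5 this is $O(\tau)-\Omega(\tau\log(1/\tau))$, which is negative for small $\tau$. Lemma 4(iii) applies again. ∎

**Remark.** High recall alone does not give consistency of $\mathcal L_1$: in (d), fix any small flip probability and let $\pi_{\min}\to0$. High precision alone does not either. Let $X=M$ be a bit with $P(M=1)=u$, and let $Y$ be the product of $M$ and an independent Bernoulli$(1/4)$ bit. Both precisions are at least $1-u$. Yet (11) is at most $2h(u/4)-h(u)$, which is negative for small $u$.

### A.6 Auxiliary Lemmas

**Lemma 1 (Reverse data processing).** *Let $(M,Z)$ be any $\eta$-accurate pair with $\eta<1/2$, and let $S\leftrightarrow M\leftrightarrow Z$. Then $I(S;Z)\ge c\,I(S;M)$.*

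Equality holds when $S=M$ is a fair bit and $Z$ is $M$ flipped with probability $\eta$.

*Proof.* The case $\eta=0$ is trivial, so assume $\eta>0$. By accuracy, $M$ and $Z$ have the same support, and we restrict to it. We measure divergences in nats, keeping the number $c=1-h(\eta)$ unchanged. Put $\rho=1-2\eta$ and
$$d(a\|b)=a\ln\frac ab-a+b\ge0,\qquad\psi(a)=d(a\|1),\qquad v(b)=\rho b+1-\rho,$$
$$K(a,b)=a\ln v(b)-v(b)+1-c\,\psi(a)\qquad(a,b\ge0).$$
We use the identity
$$a\ln v-v+1=\psi(a)-d(a\|v).\tag{12}$$

Fix a value $s$ and let $f_m=P(M=m|s)/P(M=m)$. By the Markov property, $P(Z=z|s)/P(Z=z)=\mathbb E[f_M|Z=z]$, where $\mathbb E$ refers to the unconditioned law of $(M,Z)$. By (12),
$$D_{\rm KL}[P_{Z|s}\|P_Z]=\mathbb E\,\psi(\mathbb E[f_M|Z])\ge\mathbb E\big[f_M\ln v(f_Z)-v(f_Z)+1\big].$$
Also $D_{\rm KL}[P_{M|s}\|P_M]=\mathbb E\,\psi(f_M)$. The lemma therefore follows, by averaging over $s$, once we show
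$$\mathbb E\,K(f_M,f_Z)\ge0.\tag{13}$$

*Step 1: making the marginals equal.* Let $P(m,z)$ be the joint probability matrix and put $w_m=P(m,m)/(1-\eta)$. By accuracy, $w_m\ge\max\{P(M=m),P(Z=m)\}$. Add a symbol $*$ with $f_*=1$ and $w_*=(\sum_mw_m-1)/\eta\ge0$. Extend the matrix by the nonnegative entries
$$P(m,*)=w_m-P(M=m),\qquad P(*,m)=w_m-P(Z=m),\qquad P(*,*)=(1-\eta)w_*.$$
We have $K(a,1)=-c\psi(a)\le0$ and $K(1,b)=\ln v(b)-v(b)+1\le0$. So the extension can only decrease $\sum_{i,j}P(i,j)K(f_i,f_j)$.

In the extended matrix, row $i$ and column $i$ both sum to $w_i$, and the diagonal entry is $(1-\eta)w_i$. Draw $(i,j)$ from the normalized off-diagonal part and put $(A,B)=(f_i,f_j)$. Both $i$ and $j$ have law proportional to $w$, so $A$ and $B$ have the same law. The extended sum is a positive multiple of
$$(1-\eta)\,\mathbb EK(A,A)+\eta\,\mathbb EK(A,B).\tag{14}$$

*Step 2: reduction to two points.* The only part of (14) that depends on the coupling of $A$ and $B$ is $\eta\,\mathbb E[A\ln v(B)]$. The function $\ln v$ is increasing. By the rearrangement inequality, this term is smallest for the coupling $(Q(V),Q(1-V))$, where $Q$ is the common quantile function and $V$ is uniform on $(0,1)$. That coupling is exchangeable. So (14) is nonnegative if, for all $a,b\ge0$,
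$$G(a,b):=(1-\eta)[K(a,a)+K(b,b)]+\eta[K(a,b)+K(b,a)]\ge0.$$

*Step 3: the two-point inequality.* Write $a=t(1+r)$ and $b=t(1-r)$, with $t\ge0$ and $|r|\le1$. Put
$$a'=(1-\eta)a+\eta b=\rho a+(1-\rho)t=t(1+\rho r),$$
and define $b'=t(1-\rho r)$ symmetrically. By (12),
$$G=\psi(a')+\psi(b')-c[\psi(a)+\psi(b)]-d(a'\|v(a))-d(b'\|v(b)).$$
The function $d$ is jointly convex, with $d(0\|0)=0$. Hence
$$d(a'\|v(a))\le\rho\,d(a\|a)+(1-\rho)\,d(t\|1)=2\eta\,\psi(t),$$
and likewise for $b$. Next let
$$\phi(r)=\tfrac12\big[(1+r)\ln(1+r)+(1-r)\ln(1-r)\big]=\sum_{k\ge1}\theta_kr^{2k},\qquad\theta_k=\frac1{2k(2k-1)}.$$
Direct expansion gives $\psi(t(1+r))+\psi(t(1-r))=2\psi(t)+2t\phi(r)$. Therefore
$$G\ge2\,[h(\eta)-2\eta]\,\psi(t)+2t\,[\phi(\rho r)-c\,\phi(r)].$$
The first bracket is nonnegative. So is the second, because $c=\phi(\rho)/\phi(1)$ and
$$\phi(1)\phi(\rho r)-\phi(\rho)\phi(r)=\tfrac12\sum_{j,k}\theta_j\theta_k(\rho^{2j}-\rho^{2k})(r^{2j}-r^{2k})\ge0.$$
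This proves (13). ∎

**Lemma 2.** *Let $C$ be a function of $X$.*

*(i) $\mathcal L_\alpha-\ell_\alpha(C)=J+\alpha[H(X|S,C)+I(S;Y)-I(S;C)]$.*

*(ii) $I(S;Y)\le J$.*

*(iii) $I(X;T)\le H(C)+I(S;T)+H(X|S,C)$.*

*(iv) $C$ has a complement: an encoding $U$ of $X$ with $I(U;C)=0$ and $H(X|U,C)=0$.*

*Proof.* (i) The chain $S\leftrightarrow X\leftrightarrow Y$ gives $I(X;S,Y)=I(X;S)+I(X;Y)-I(S;Y)$, as in Lemma 3 of Pan et al. Also $I(X;S)=I(S;C)+H(X|C)-H(X|S,C)$. Substitute both into $\mathcal L_\alpha$.

(ii) $I(S;Y)\le I(S;T)+I(S;Y|T)\le I(S;T)+I(X;Y|T)$.

(iii) $I(X;T)\le I(S;T)+H(X|S)$, and $H(X|S)\le H(C)+H(X|S,C)$.

(iv) This is the functional representation lemma (El Gamal and Kim 2011). Let $U$ have one coordinate $U_m$ for each value $m$ of $C$. Set $U_C=X$, and draw every other $U_m$ independently from $p(X|C=m)$. Given any value of $C$, the law of $U$ is $\prod_mp(X|C=m)$. So $U$ is independent of $C$, and $X=U_C$. ∎

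**Lemma 3.** *Let $(M,Z)$ be $\eta$-accurate with $\eta<1/2$, and let $T\leftrightarrow M\leftrightarrow Z$. Put $D'=I(M;Z|T)$ and $\hat M=\arg\max_mP(Z=m|T)$. Then $P(\hat M\ne M)\le D'/c$ and*
$$(1-\eta)H(M|T)\le D'+\tfrac32h(\min\{\eta,D'/c\}).$$

*Proof.* We have $D'=\mathbb E\,D_{\rm KL}[P_{Z|M}\|P_{Z|T}]$. If $M=m\ne\hat M$, the symbol $m$ has probability at least $1-\eta$ under the first law and at most $1/2$ under the second. By data processing, the divergence is then at least $1-h(\eta)$. Thus $u:=P(\hat M\ne M)\le D'/c$.

Since $P(Z=m|M=m)\ge1-\eta$, we can generate $Z$ using a Bernoulli$(\eta)$ variable $N$, independent of $(M,T)$, such that $Z=M$ when $N=0$. Revealing $N$ gives
$$H(M|T,Z)\le h(\eta)+\eta H(M|T).\tag{15}$$
Alternatively, let $F$ be the indicator of $\hat M\ne M$ and reveal $(F,FN)$, which has entropy $h(u)+u\,h(\eta)$. Then $M$ is known unless $F=N=1$. The remaining entropy is at most $\eta u\,H(M|T,F=1)\le\eta H(M|T)$. Hence
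$$H(M|T,Z)\le h(u)+u+\eta H(M|T).\tag{16}$$
Now use $H(M|T)=D'+H(M|T,Z)$. If $D'/c\ge\eta$, apply (15). Otherwise apply (16), with $h(u)+u\le\frac32h(u)\le\frac32h(D'/c)$. ∎

**Lemma 4.** *Let $M$ be nonconstant, and let $n$ be as in Section 2.4.*

*(i) $(1-h(0.1))\,I(S;M)\le nJ$.*

*(ii) $0.9\,H(M|T)\le nD+\frac32h(\min\{0.1,2nD\})$.*

*(iii) If $\alpha\in(0,1]$ and $\mathcal L_\alpha^*<\ell_\alpha$, then $\mathcal L_\alpha$ is not consistent.*

*Proof.* Given $(X,S,T)$, draw $n$ independent labels $Y^n$ from $W_M$. Let $Z$ be the maximum a posteriori estimate of $M$ from $Y^n$. For $m\ne m'$, the usual Bhattacharyya bound gives
$$P(M=m,Z=m')\le\sum_{y^n}\min\{\pi_mW_m^{\otimes n}(y^n),\pi_{m'}W_{m'}^{\otimes n}(y^n)\}\le\sqrt{\pi_m\pi_{m'}}\,2^{-n\Delta}\le\frac{\pi_m\pi_{m'}}{10}.$$
So row $m$ and column $m$ each have off-diagonal mass at most $0.1\pi_m$, and the diagonal entry is at least $0.9\pi_m$. Hence $(M,Z)$ is $0.1$-accurate.

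The labels are independent given $(M,T)$, so $I(M;Z|T)\le I(M;Y^n|T)\le nD$. Therefore $I(S;Z)\le I(S;T)+I(M;Z|T)\le nJ$. Lemma 1 gives (i), and Lemma 3 gives (ii).

For (iii), equation (6) gives $\mathcal L_\alpha-\ell_\alpha\ge I(S;T)-I(S;M)\ge-H(M|T)$. Along a minimizing sequence, $H(M|T)$ is thus eventually bounded away from zero. By (ii), so is $D$, and $\mathcal E\ge D$. ∎

**Lemma 5.** *For any distribution $\mu$ on the values of $M$, as $\tau\to0^+$,*
$$H((1-\tau)\mu+\tau\pi)=H(\mu)+\pi(\{m:\mu_m=0\})\,\tau\log(1/\tau)+O(\tau).$$
*Let $T_\tau$ equal $M$ with probability $1-\tau$ and an independent sample from $\pi$ otherwise. On a positive source, $T_\tau$ has $D=O(\tau)$ and $H(M|T_\tau)=\Theta(\tau\log(1/\tau))$.*

*Proof.* The function $-u\log u$ is smooth for $u>0$, and each zero entry of $\mu$ contributes $-\tau\pi_m\log(\tau\pi_m)$. This proves the expansion.

The variable $T_\tau$ has law $\pi$. Given $T_\tau=m$, the law of $M$ is $(1-\tau)\mathbf 1_m+\tau\pi$, where $\mathbf 1_m$ is the point mass at $m$. The expansion then gives the order of $H(M|T_\tau)$. The law of $Y$ given $T_\tau=m$ is $(1-\tau)W_m+\tau P_Y$. Its entropy is $H(W_m)+O(\tau)$ because $W_m$ is positive, so $D=O(\tau)$. ∎

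**Lemma 6.** *Let $Y$ and $Y'$ both have law $p$, and let $\Lambda=2+\ln(1/\min_yp(y))$. Then*
$$\big|\sqrt{I(S;Y)}-\sqrt{I(S;Y')}\big|\le\sqrt{\Lambda\,D_{\rm KL}[P_{SY}\|P_{SY'}]}.$$

*Proof.* Both sides scale in the same way with the unit, so we use nats. Let $\psi$ be as in Lemma 1. We claim that
$$a\ln^2a\le(2+\max\{\ln a,0\})\,\psi(a).$$
For $a\le1$, the function $2\psi(a)-a\ln^2a$ has derivative $-\ln^2a$ and vanishes at $1$, so it is nonnegative. For $a\ge1$, the claim reduces to the standard inequality $(a+1)\ln a\ge2(a-1)$.

For $t\notin\{0,1\}$, the squared derivative of $t\mapsto\sqrt{\psi(t^2)}$ is $a\ln^2a/\psi(a)$ with $a=t^2$. So this map is $\sqrt\Lambda$-Lipschitz on $0\le t\le(\min_yp(y))^{-1/2}$.

Let $f$ and $f'$ be the densities of $P_{SY}$ and $P_{SY'}$ with respect to $P_S\otimes p$. Both are at most $1/\min_yp(y)$. With norms in $L^2(P_S\otimes p)$,
$$\big|\sqrt{I(S;Y)}-\sqrt{I(S;Y')}\big|\le\big\|\sqrt{\psi(f)}-\sqrt{\psi(f')}\big\|\le\sqrt\Lambda\,\big\|\sqrt f-\sqrt{f'}\big\|.$$
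Finally, the squared Hellinger distance $\|\sqrt f-\sqrt{f'}\|^2$ is at most $D_{\rm KL}[P_{SY}\|P_{SY'}]$. ∎
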